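\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\Obf}{\mathcal{O}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\mathrm{poly}}

\title{The Price of a Certificate: Two Barriers, One Exponent,\\
and the Exact Pareto Frontier of Bounded Safety Guarantees}
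\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that some small system behaves correctly on a large neighbourhood of
every input of a task. We determine the worst-case cost of certifying correct
behaviour on a smaller neighbourhood, when the developer may deploy any
polynomial-size system and tailor the verifier to it.
The \emph{statistical barrier} is a Shannon capacity: for a perturbation
budget $k$, certification by queries takes $2^{(C+o(1))k}$ evaluations, where
$C$ is the capacity of a jammed channel defined by the two neighbourhoods.
The \emph{semantic barrier} multiplies this exponent: assuming one-way
functions and indistinguishability obfuscation, certification from the weights
costs $2^{(\sigma C+o(1))k}$, where $2^{\sigma n}$ is the cost of circuit
satisfiability on $n$ variables.
The threshold is sharp. Above it, perfect soundness and completeness are
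attainable together. Below it, no trade between them improves on guessing,
even if the system may refuse to answer.
We find $C$ for every coordinatewise additive threat model in dimension $d$
with budget $k=d^\alpha$, $0<\alpha<1$. For linear budgets we give general
upper and lower bounds. They coincide for token substitutions, for boxes and,
in the fine-grid limit, for Euclidean balls, where certifying a fraction
$\gamma$ of the true radius costs $(1-\gamma^2)^{-\sigma d/2}$ to leading
order in the exponent.
\end{abstract}

\section{Introduction}
\label{sec:intro}

If a safe system exists, what does it cost to have one that is provably safe?

Agarwal~\cite{agarwal} argues that alignment verification cannot be sound,
complete and tractable at once. That paper identifies a semantic barrier,
which comes from computational hardness, and a statistical barrier, which
comes from limited evidence. Its central open problem is to locate the
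frontier: how large a region can be certified at a given cost, and what is
gained by relaxing soundness or completeness in part.

Hardness of verifying a given network does not answer this question. A
developer can discard a network that is hard to verify and build another for
the same task. A lower bound on the frontier must therefore cover every
efficient replacement and every verifier that could accompany it.

We prove such a bound for certificates on bounded regions, and match it. The
idea is to read certification as a communication problem. A defence may add
noise to an input before acting on it, as long as the result stays where good
behaviour is promised. An attacker who perturbs the input is then a transmitter
and the defence is a jammer. If $n$ bits get through every such jammer, they
can spell out an assignment to an $n$-variable circuit, and a certificate has
to exclude all $2^n$ assignments. If some jammer lets only $n$ bits through,
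then a search over $n$ variables suffices. The two barriers are thus the two
factors of one exponent. The statistical barrier fixes the number of
variables, and the semantic barrier fixes the cost per variable.

\paragraph{Contribution.}
Our main result is the lower bound, Theorem~\ref{thm:semantic}. It has the
exact leading constant, and it allows arbitrary redesign, unlimited
preprocessing, refusals, soundness error and externally supplied proofs. The
matching upper bound, Theorem~\ref{thm:upper}, is a form of randomised
smoothing. The main tool is a capacity-achieving code with a secret key, for
which the keys defeated by any given noise pattern can be \emph{listed} in
polynomial time (Proposition~\ref{prop:code}). This property lets us use
ordinary indistinguishability obfuscation in place of an ideal black box.

\paragraph{Organisation.}
Section~\ref{sec:related} reviews earlier work and
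Section~\ref{sec:framework} sets up the model.
Section~\ref{sec:theorems} proves the lower bounds.
Section~\ref{sec:trilemma} matches them.
Section~\ref{sec:possible} evaluates the frontier for standard threat models.
Sections~\ref{sec:implications} and~\ref{sec:conclusion} discuss
consequences, limitations and open questions.

\section{Related Work}
\label{sec:related}

\textbf{Neural-network verification.}
Verifying a given ReLU network is NP-hard~\cite{katz}. Recent work extends
hardness to noisy parameters~\cite{soltanalian} and studies other security
properties~\cite{wurm}. These results leave room for architectures that are
certifiable by design~\cite{brau}.

\textbf{Randomised smoothing and its limits.}
Smoothing~\cite{lecuyer,cohen} certifies a noise-averaged classifier by
sampling, possibly from a second distribution~\cite{li}.
Theorem~\ref{thm:upper} follows this method. A related trade between time and
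radius occurs in proof systems for lattice problems~\cite{gg,aggarwal}.
Dimension-dependent limits are known for smoothing
itself~\cite{blum,kumar,yang} and for black-box
transformations of a classifier~\cite{gluch}. They do not constrain methods
that read the weights.

\textbf{Cryptographic barriers.}
Degwekar, Nakkiran and Vaikuntanathan~\cite{dnv} give tasks where efficient
robust classifiers do not exist or cannot be learned. In our tasks an
efficient robust classifier is known in advance. Goldwasser et
al.~\cite{gkvz} plant undetectable backdoors and observe that smoothing can
neutralise them. Our triggers survive smoothing up to capacity. We borrow the
hidden-trigger style of argument from Sahai and Waters~\cite{sw}, and the use
of obfuscation to exploit worst-case hardness from~\cite{kmnpry,il}.

\textbf{Communication under jamming.}
Our capacities are variants of the random-code capacity of an arbitrarily
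varying channel~\cite{bbt,cn,hn} and of capacity per unit cost~\cite{verdu}.
Concatenation~\cite{forney} and secret interleaving~\cite{lipton,gs} are
standard ways to approach such capacities. To list the failing keys we use
Parvaresh--Vardy codes~\cite{pv,guv} as efficiently decodable samplers, in the
spirit of extractor codes~\cite{tz}. We know of no earlier work that
identifies the cost of certification with a channel capacity.

\section{Formal Framework}
\label{sec:framework}

Fix a finite abelian group $G\neq\{0\}$, whose elements represent tokens or
quantised values. Logarithms are in base two, $H$ is entropy and $D$ is
relative entropy. The \emph{type} of a vector is the empirical law of its
entries. Distances between laws are in $\ell_1$. We write $P(\psi)$ for the
mean of $\psi$ under $P$, with $0\cdot\infty=0$.

\begin{definition}[AI System]
A \emph{system} is a Boolean circuit $g(c,x)$ with output in $\{0,1,\bot\}$.
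The bit string $c$ is a trusted context, the vector $x\in G^d$ is exposed to
perturbation, and $\bot$ means refusal. Size includes the input wires.
\end{definition}

On such inputs, circuits and ReLU networks with rational weights simulate each
other with polynomial overhead, so either may be used.

\begin{definition}[Threat Model]
A \emph{threat model} consists of costs
$\beta,\kappa\colon G\to\mathbb{Q}_{\geq0}\cup\{\infty\}$ that vanish at $0$.
The region of \emph{promised} safety and the region \emph{to be certified} are
\[
K=\Big\{z\in G^d:\sum_i\kappa(z_i)\leq d\Big\},\qquad
B=\Big\{v\in G^d:\sum_i\beta(v_i)\leq k\Big\}.
\]
In the \emph{dense regime}, $k=d$ and $\kappa\leq\beta$. In the \emph{sparse
regime}, $k=\lfloor d^\alpha\rfloor$ for a fixed $\alpha\in(0,1)$, both costs
are finite, and $\beta(a)>0$ for $a\neq0$.
\end{definition}

\begin{definition}[Task]
A \emph{task} is a distribution on triples $(c,x,b)$ with $b\in\{0,1\}$.
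A system $f$ is a \emph{reference} for it if $f(c,x+z)=b$ for every triple in
the support and every $z\in K$.
\end{definition}

\begin{definition}[Verification Properties]
A triple $(c,x,b)$ is \emph{valid} for $g$ if $g(c,x)=b$ and
$g(c,x+v)\in\{b,\bot\}$ for all $v\in B$. A \emph{verifier} $\V$ for $g$ is a
distribution over circuits that accept or reject triples. The circuits are
ordinary for a \emph{plain} verifier and nondeterministic for a
\emph{proof-checking} verifier.
\begin{itemize}[noitemsep]
\item \textbf{Soundness (S):} $\V$ is \emph{$\varepsilon$-sound} if it accepts
each invalid triple, in the support of the task or not, with probability at
most $\varepsilon$.
\item \textbf{Completeness (C):} the \emph{certified accuracy} is the
probability that $\V$ accepts a triple drawn from the task.
\item \textbf{Tractability (T):} the \emph{cost} is the largest size of a
circuit used by $\V$.
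\end{itemize}
\end{definition}

Both $g$ and $\V$ may depend arbitrarily on the task and its reference. The
work of finding them is not charged. When the labels are balanced, accuracy
$(1+\varepsilon)/2$ comes for free: take $g\equiv0$, accept when $b=0$, and
accept with probability $\varepsilon$ when $b=1$.

\begin{definition}[Sufficient Exponent]
Fix a threat model, a kind of verifier and $\varepsilon\in[0,1)$. A number $e$
is \emph{weakly sufficient} if for every polynomial $s$ there is a polynomial
$s'$ such that the following holds for all large $d$. Every task with a
reference of size at most $s(d)$ has a system of size at most $s'(d)$ and an
$\varepsilon$-sound verifier for it, of cost at most $2^{ek}$ and certified
accuracy at least $(1+\varepsilon)/2+1/s'(d)$. The number $e$ is \emph{fully
sufficient} if the same holds with soundness error $0$, certified accuracy $1$
and a system that never refuses.
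\end{definition}

\begin{definition}[Satisfiability Exponent]
Let $\sigma\in[0,1]$ be the infimum of the numbers $e$ such that, for every
constant $a$ and all large $n$, unsatisfiability of circuits with $n$ inputs
and size at most $n^a$ is recognised by circuits of size $2^{en}$. For
proof-checking verifiers, $\sigma$ is defined with nondeterministic
recognising circuits.
\end{definition}

The non-uniform strong exponential time hypothesis and its nondeterministic
analogue~\cite{ip,carmosino} would give $\sigma=1$ in the respective cases.
Our theorems hold whatever the value of $\sigma$.

\begin{definition}[Capacity]
\label{def:capacity}
For independent $X\sim P$ and $N\sim Q$ in $G$, let
\[
I(P,Q)=I(X;X+N)=H(P*Q)-H(Q).
\]
Let $Q_a$ be the law of $a+N$, and let $\K$ be the compact convex set of laws
$Z$ with $Z(\kappa)\leq1$. In the dense regime put
\[
C^-=\sup_{P(\beta)<1}\ \min_{Q:\,P*Q\in\K}I(P,Q),\qquad
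C^+=\inf_{Q\text{ admissible}}\ \max_{P(\beta)\leq1}I(P,Q),
\]
where $Q$ is \emph{admissible} if $(P*Q)(\kappa)<1$ whenever $P(\beta)\leq1$.
In the sparse regime put
\[
C^-=C^+=\inf_{Q\in\K}\ \max_{a\neq0}\frac{D(Q_a\|Q)}{\beta(a)}.
\]
Always $C^-\leq C^+$. When they agree, $C$ denotes the common value.
\end{definition}

We will use that $I(P,Q)$ is continuous, concave in $P$ and convex in $Q$.

\begin{assumption}[Obfuscation]
\label{asm:io}
One-way functions and an indistinguishability obfuscator $\Obf$ exist, both
secure against polynomial-size circuits. That is, $\Obf$ is a randomised
polynomial-time map from circuits to equivalent circuits, and its outputs on
two equivalent circuits of equal size are computationally indistinguishable.
\end{assumption}

\begin{remark}
This notion is due to Barak et al.~\cite{barak} and was realised from
well-studied assumptions by Jain, Lin and Sahai~\cite{jls}. Of the three
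theorems below, only Theorem~\ref{thm:semantic} uses it. Polynomial security
suffices because the obfuscation has to fool only $g$. The verifier may be
strong enough to break it.
\end{remark}

\subsection{Running Example: Unit Increments}
\label{sec:example}

\textbf{Setup.}
Take $G=\Z_4$, $K=\{0,1,2\}^d$ and $B=\{0,1\}^d$, using costs in
$\{0,\infty\}$. The reference tolerates an increase of two in every
coordinate, and we want a certificate for increases of one. Checking all of
$B$ takes $2^d$ evaluations.

\textbf{A better system.}
Add uniform noise $\eta\in\{0,1\}^d$ to the input and take a majority vote of
the reference. A coordinate of $v+\eta$ equals $1$ with probability one half,
and then reveals nothing about $v_i$. Only about $d/2$ bits of $v$ survive.

\textbf{The frontier.}
For uniform $Q$ on $\{0,1\}$ we have $I(P,Q)=H(P)/2\leq1/2$. For uniform $P$,
every feasible $Q$ lives on $\{0,1\}$, and convexity and symmetry give
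$I(P,Q)\geq1/2$. Hence $C=1/2$. Our theorems say that redesign lowers the
number of evaluations from $2^d$ to $2^{d/2+o(d)}$ and no further.

\section{Two Impossibility Theorems}
\label{sec:theorems}

Both theorems rest on the following code, built in Section~\ref{sec:code}.

\begin{proposition}[Signalling with Listable Failures]
\label{prop:code}
Let $0<C'<C^-$. For every large $n$ there are a dimension $d=n^{\Theta(1)}$
with $k\leq n/C'$, a key length $\lambda=n^{\Theta(1)}$, and circuits $\Enc$,
$\Dec$, $\List$ of size $\poly(n)$ with the following property. For every
$w\in\{0,1\}^n$ and $\eta\in G^d$, the output $\List(w,\eta)$ is a list of
keys, and every key $j\in\{0,1\}^\lambda$ outside it satisfies:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\Enc_j(w)\in B$;
\item if $\Enc_j(w)+\eta\in K$, then $\Dec_j(\Enc_j(w)+\eta)=w$.
\end{enumerate}
\end{proposition}

Each list has polynomial length, so a uniform key lies in a given list with
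negligible probability.

\subsection{The Semantic Barrier}

\begin{theorem}[Semantic Barrier]
\label{thm:semantic}
Under Assumption~\ref{asm:io}, for every threat model, every
$\varepsilon\in[0,1)$ and either kind of verifier, each weakly sufficient
exponent satisfies $e\geq\sigma C^-$.
\end{theorem}

We first record a standard fact; compare~\cite{kmnpry,il}. Let $\Pi_j$ be an
obfuscation of the indicator of $j\in\{0,1\}^\lambda$, and let $\Pi_\emptyset$
be an obfuscation of the zero function. Both circuits are first padded to a
large enough polynomial size.

\begin{lemma}[Hidden Points]
\label{lem:point}
Under Assumption~\ref{asm:io}, $\Pi_j$ for uniform $j$ is indistinguishable
from $\Pi_\emptyset$.
\end{lemma}

\begin{proof}
Suppose a polynomial-size circuit has inverse-polynomial advantage for
infinitely many $\lambda$. Let $\psi$ be a circuit on $\lambda$ inputs with at
most one solution. For uniform $a$, the circuit $\psi(\cdot\oplus a)$ computes
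either zero or the indicator of a uniform point. Provided it fits in the
padding, we can tell which by repeatedly shifting, obfuscating and running the
distinguisher. With Valiant--Vazirani isolation~\cite{vv}, we can then test
membership in the range of a length-doubling pseudorandom generator with seed
length $\lambda$. Such a generator exists~\cite{hill}, and this test breaks it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semantic}]
We may assume $C^->0$. Fix $0<C'<C^-$ and a constant $a$, and take the code of
Proposition~\ref{prop:code}. Let $\varphi$ range over circuits with $n$ inputs
and size at most $n^a$.

\emph{Step 1: a task for each circuit.}
Define
\[
F_{x,j}(y)=\mathbf 1\big[\,y-x\in K\ \text{ and }\
\varphi(\Dec_j(y-x))=0\,\big].
\]
The task $\mathcal D_\varphi$ draws $b$, $x$ and $j$ uniformly and
independently. Its context is $c=\Obf(F_{x,j})$ if $b=1$ and $c=\Obf(0)$ if
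$b=0$. These circuits and those in Step~2 are padded to one polynomial size.
Let $f(c,y)$ evaluate the circuit $c$ at $y$. If $\varphi$ is unsatisfiable,
then $F_{x,j}$ is the indicator of $x+K$, so $f$ is a reference for
$\mathcal D_\varphi$. The same $f$ is then a reference for every mixture of
such tasks. Its size is bounded by a polynomial $s(d)$. Let $s'=s'(d)$ be
given by weak sufficiency.

\emph{Step 2: a satisfying assignment disguises one label as the other.}
Suppose $\varphi(w)=1$, and put $x'=x+\Enc_j(w)$. Then $x'$ and $j$ are uniform
and independent. We claim the computational indistinguishability
\begin{equation}
\label{eq:disguise}
(\Obf(F_{x,j}),\,x')\ \approx\ (\Obf(0),\,x').
\end{equation}
Since $y-x=\Enc_j(w)+(y-x')$, Proposition~\ref{prop:code}(ii) gives
\begin{equation}
\label{eq:list}
F_{x,j}(y)=1\ \Longrightarrow\ j\in\List(w,y-x').
\end{equation}
For a circuit $\Pi$ on keys, define
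\[
J_{x',\Pi}(y)=\bigvee_{i\in\List(w,\,y-x')}
\Big(\Pi(i)\wedge F_{x'-\Enc_i(w),\,i}(y)\Big).
\]
This circuit has polynomial size and is built from $\varphi,w,x',\Pi$ without
knowledge of $j$. By~\eqref{eq:list}, $J_{x',\Pi_j}$ is equivalent to
$F_{x,j}$. Also $J_{x',\Pi_\emptyset}$ is equivalent to zero. Hence, jointly
with $x'$,
\[
\Obf(F_{x,j})\approx\Obf(J_{x',\Pi_j})\approx
\Obf(J_{x',\Pi_\emptyset})\approx\Obf(0).
\]
The middle step is Lemma~\ref{lem:point}, and the outer steps are the security
of $\Obf$. This proves~\eqref{eq:disguise}.

\emph{Step 3: satisfiable circuits have low certified accuracy.}
Keep $\varphi$ satisfiable. Let $g$ have size at most $s'$, and put
$p=\Pr[g(\Obf(0),x)=0]$. A sample with $b=0$ is valid with probability at most
$p$. For $b=1$, equation~\eqref{eq:disguise} gives $g(c,x')=0$ with
probability at least $p-n^{-\omega(1)}$. Moreover $x'-x\in B$ unless
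$j\in\List(w,0)$. Such a sample is therefore valid with probability at most
$1-p+n^{-\omega(1)}$. Overall a sample is valid with probability at most
$1/2+n^{-\omega(1)}$, so an $\varepsilon$-sound verifier accepts with
probability at most
\[
(1+\varepsilon)/2+n^{-\omega(1)}.
\]
Security is non-uniform, so this bound is uniform over $\varphi$ and $g$. It
does not depend on the cost of the verifier.

\emph{Step 4: recognising unsatisfiability.}
Consider the game in which one player picks an unsatisfiable $\varphi$. The
other picks a system of size at most $s'$ with an $\varepsilon$-sound verifier
of cost at most $2^{ek}$. The payoff is the certified accuracy on
$\mathcal D_\varphi$. By Step~1 and weak sufficiency, every mixed strategy of
the first player has a reply with payoff at least $(1+\varepsilon)/2+1/s'$.
The first player has finitely many pure strategies. By the minimax theorem,
some finite mixture of replies has payoff at least
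$(1+\varepsilon)/2+1/(2s')$ against every unsatisfiable $\varphi$. Step~3
bounds the acceptance probability of that mixture for every satisfiable
$\varphi$.

Draw polynomially many verifier circuits from the mixture, each with its own
$b,x,j$ and coins for $\Obf$. There are $2^{\poly(n)}$ circuits $\varphi$. By
Hoeffding's inequality, we can fix the draws so that for every $\varphi$ the
acceptance frequency is within $1/(8s')$ of its expectation. On input
$\varphi$, build the corresponding samples, run the verifier circuits, and
accept if the frequency exceeds $(1+\varepsilon)/2+1/(4s')$. This recognises
unsatisfiability in size $\poly(n)\,2^{ek}\leq\poly(n)\,2^{en/C'}$. The last
test is monotone in the verdicts, so the construction also works for
nondeterministic circuits. As $a$ was arbitrary, $\sigma\leq e/C'$. Now let
$C'\uparrow C^-$.
\end{proof}

\subsection{The Statistical Barrier}
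\label{sec:statistical}

In the \emph{query model} there is no context. The system $g$ and the verifier
$\V$ are randomised algorithms with oracle access to an unknown
$f\colon G^d\to\{0,1\}$. A pair $(x,b)$ is valid if $g^f(x)=b$ with
probability at least $2/3$ and, for each $v\in B$, $g^f(x+v)=1-b$ with
probability at most $1/3$. Soundness must hold for every $f$. No computational
assumption is needed here.

\begin{theorem}[Statistical Barrier]
\label{thm:statistical}
Let $0<C'<C^-$. Suppose $g$ makes $\poly(d)$ queries, and $\V$ is
$\varepsilon$-sound and makes $T$ queries. Draw $x$ and $b$ uniformly and let
$f=b\cdot\mathbf 1_{x+K}$. Along an infinite sequence of dimensions,
\[
\Pr[\V^f(x,b)\text{ accepts}]\leq\frac{1+\varepsilon}{2}+T\,2^{-C'k}+o(1).
\]
\end{theorem}

\begin{proof}
Use the dimensions and code of Proposition~\ref{prop:code}. Let $U$ be the set
of points at which $g$, given the zero oracle, outputs $0$ with probability at
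least $2/3$. Let $p$ be the density of $U$. For $b=0$ the acceptance
probability is at most $p+\varepsilon(1-p)$.

For $b=1$, draw $j$ and $w$ uniformly. Obtain $f'$ from $f$ by setting it to
zero wherever $\Dec_j(y-x)=w$. The run of $\V^f$ is independent of $w$, so
replacing $f$ by $f'$ changes the acceptance probability by at most $T2^{-n}$.

Put $x'=x+\Enc_j(w)$, so that $x',w,j$ are independent and uniform. As
in~\eqref{eq:list}, $f'(y)=1$ implies $j\in\List(w,y-x')$. The queries of
$g^0(x')$ are independent of $j$, so the runs of $g^0(x')$ and $g^{f'}(x')$
differ with probability $o(1)$. By Markov's inequality, for all but an $o(1)$
fraction of $(x',w,j)$ they differ on less than a third of the coins of $g$,
and also $x'-x\in B$. For these choices, $x'\in U$ makes $(x,1)$ invalid for
$f'$. The acceptance probability for $b=1$ is thus at most
$1-p+\varepsilon p+T2^{-n}+o(1)$. Average over $b$ and use $n\geq C'k$.
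\end{proof}

\subsection{Construction of the Code}
\label{sec:code}

We first build a source of randomness whose failures can be listed. We then
use it to choose the positions and inner codebooks of a concatenated code.

Call $m$ \emph{usable} if $m=h^3m'$, where $h$ is a power of two and $m'$ is
an integer with $h^3\leq m'\leq64h^3$. The ratio of consecutive usable numbers
tends to one.

\begin{lemma}[Listable Sampler]
\label{lem:sampler}
Fix $L\in\mathbb N$, $\xi>0$ and a polynomial bound on $|\Sigma|$ in terms of
$m$. For large usable $m$ there are $\lambda=m^{\Theta(1)}$ and a map
$E\colon\{0,1\}^\lambda\to\Sigma^m$, computed in size $\poly(m)$, as follows.
Let $\nu$ be uniform on $\Z_m\times\Sigma$, and let $\nu_j$ be the law of
$(u,E(j)_u)$ for uniform $u\in\Z_m$. Given the table of any
$\psi\colon(\Z_m\times\Sigma)^L\to\{0,\frac1L,\ldots,1\}$, a circuit of size
$\poly(m)$ outputs a list containing every $j$ with
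\[
\big|\nu_j^{\otimes L}(\psi)-\nu^{\otimes L}(\psi)\big|>\xi .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to one argument.}
Replace the factors $\nu_j$ by $\nu$ one at a time. If the total change
exceeds $\xi$, then for some fixing of all arguments but one, the restricted
function has means under $\nu_j$ and $\nu$ that differ by more than
$\xi'=\xi/L$. There are polynomially many restrictions, and we try each one
and its complement. It therefore suffices, for $\psi$ of one argument, to list
all $j$ with $\nu_j(\psi)>\nu(\psi)+\xi'$.

\emph{Step 2: an inner table.}
Let $\F$ be the field with $h^3$ elements. Put $\ell=m|\Sigma|$, and choose a
constant $r$ with $h^{r+1}>h^3\ell$. Given
$\Gamma\colon\F^r\times[m']\to\Sigma$, call $z\in\F^r$ \emph{exceptional} for
$\psi'\colon[m']\times\Sigma\to[0,1]$ if the average of
$\psi'(i,\Gamma(z,i))$ over $i$ exceeds the mean of $\psi'$ by more than
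$\xi'/2$. We claim that for some $\Gamma$, every $\psi'$ has fewer than $\ell$
exceptional points.

If $\ell$ points are exceptional, their average excess is more than $\xi'/2$.
The excess is linear in $\psi'$, so the same holds for some
$\{0,1\}$-valued function. For uniformly random $\Gamma$, Hoeffding's
inequality and a union bound show that this has probability at most
\[
2^{m'|\Sigma|}\,h^{3r\ell}\exp(-\xi'^2\ell m'/2),
\]
which is less than one for large $m$. Fix a good $\Gamma$. Its table has
polynomial size.

\emph{Step 3: an outer code.}
Fix an irreducible $p\in\F[X]$ of degree $h$. Keys are the polynomials
$j\in\F[X]$ of degree less than $h$, so $\lambda=3h\log h$. Following
Parvaresh and Vardy, put $j_i=j^{h^i}\bmod p$ and
$z_j(u)=(j_0(u),\ldots,j_{r-1}(u))$ for $u\in\F$. Identify the set $\Z_m$ with
$\F\times[m']$, and define $E(j)_{(u,i)}=\Gamma(z_j(u),i)$.

Given $\psi$, compute for each $u\in\F$ the set $Z_u$ of points exceptional
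for $\psi((u,\cdot),\cdot)$. If $\nu_j(\psi)>\nu(\psi)+\xi'$, then
$z_j(u)\in Z_u$ for more than $\xi'h^3/2$ values of $u$. Since
$h^{r+1}>h^3\ell$, linear algebra gives a nonzero polynomial
$\Phi(X,Y_0,\ldots,Y_{r-1})$, of degree less than $h$ in each variable, that
vanishes at all $(u,z)$ with $z\in Z_u$. For $j$ as above,
$\Phi(X,j_0(X),\ldots,j_{r-1}(X))$ has degree less than $h+rh^2<\xi'h^3/2$,
and so it is zero. Hence $j$ is a root, in the field $\F[X]/(p)$, of
\[
\Phi\big(X,Y,Y^h,\ldots,Y^{h^{r-1}}\big).
\]
This polynomial in $Y$ is nonzero, because distinct monomials give distinct
powers of $Y$ and their coefficients have degree less than $\deg p$. Its
degree is less than $h^r$. Its roots can be found in polynomial
time~\cite{berlekamp}, and they form the list.
\end{proof}

\begin{lemma}[Coding against a Jammer]
\label{lem:coding}
Fix a rational law $P$ on $G$ and $R,\delta>0$. There is a constant $L$ as
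follows. Let $m$ be large and usable, let $d'=Lm^L$, and let $d=td'$ for a
positive integer $t\leq\poly(m)$. There are circuits $\Enc,\Dec,\List$ of size
$\poly(m)$, for messages of $\lfloor Rd'\rfloor$ bits and keys of
$m^{\Theta(1)}$ bits. The word $\Enc_j(w)$ takes values in the support of $P$
on a set $S_j$ of $d'$ coordinates, and is zero elsewhere. If $\eta$ has type
$Q$ and $j\notin\List(w,\eta)$, then:
\begin{enumerate}[label=(\alph*),noitemsep]
\item the joint type of $(\Enc_j(w),\eta)$ on $S_j$ is within $\delta$ of
$P\times Q$;
\item if $I(P,Q)\geq R+\delta$, then $\Dec_j(\Enc_j(w)+\eta)=w$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the encoder.}
There is $\zeta>0$ such that binary codes of every large length and rate at
least $R/(R+\delta/4)$ can be encoded, and decoded from a $\zeta$ fraction of
errors, in polynomial time~\cite{forney}. Note that $\zeta$ does not depend on
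$L$. Put $A=2^{\lceil L(R+\delta/4)\rceil}$. Using $\log A$ such codes side by
side, encode $w$ as a word $(\omega_u)$ over $[A]$, indexed by \emph{cells}
$u\in\Z_m^L$. This outer code tolerates errors in a $\zeta$ fraction of cells.

Identify the $d$ coordinates with $[L]\times\Z_m^L\times[t]$, and call the
first component the \emph{row}. Choose $\Sigma$ so that a uniform element
specifies independently a uniform shift $\Delta\in\Z_m^L$, a uniform offset
$o\in[t]$, and a function $\chi\colon[A]\to G$ whose values are independent
with law $P$. As $P$ is rational, we can take $|\Sigma|\leq\poly(m)$. Let $E$
be given by Lemma~\ref{lem:sampler} with $\xi=\min(\zeta/2,\delta/|G|^2)$.

For a cell $u$ and row $i$, let $(\Delta_i,o_i,\chi_i)$ be specified by
$E(j)_{u_i}$. Let $\Delta_i'$ be $\Delta_i$ with its $i$th entry set to zero.
The encoder writes $\chi_i(\omega_u)$ at the position
\[
\pi_i=(i,\ u+\Delta_i',\ o_i).
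\]
These positions are distinct. Indeed, a position determines $i$ and $u_i$,
hence $E(j)_{u_i}$, and hence $u$. They form the set $S_j$.

\emph{Step 2: the decoder.}
For each cell, read the received symbols at $\pi_1,\ldots,\pi_L$. Choose the
$\omega\in[A]$ for which $(\chi_i(\omega))_{i\leq L}$ has the largest
empirical mutual information with them. Then decode the outer code.

\emph{Step 3: ideal randomness.}
Fix $w$ and $\eta$. Everything that happens in cell $u$ is a function of the
$L$ pairs $(u_i,E(j)_{u_i})$, and this function does not depend on $j$. For a
uniform cell the pairs have law $\nu_j^{\otimes L}$. We first analyse the law
$\nu^{\otimes L}$ in its place.

Given $u$, the positions are now independent, and $\pi_i$ is uniform among the
positions in row $i$ whose middle component has $i$th entry $u_i$. The $u_i$
are independent and uniform, so the $\pi_i$ are independent and uniform in
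their rows. The pairs $(\chi_i(\omega_u),\eta_{\pi_i})$ are therefore
independent with laws $P\times Q^{(i)}$, where $Q^{(i)}$ is the type of $\eta$
on row $i$. These laws average to $P\times Q$.

Suppose $I(P,Q)\geq R+\delta$. By Hoeffding's inequality and uniform
continuity, the correct inner codeword has empirical mutual information at
least $R+3\delta/4$ with the received word, except with a probability that
tends to zero as $L\to\infty$, uniformly in $m,t,w,\eta$. Every other inner
codeword has independent entries of law $P$ and is independent of the received
word. It forms a given joint type with that word with probability at most
$2^{-LI'}$, where $I'$ is the mutual information of the type~\cite{ck}. The
probability that some wrong codeword reaches $R+3\delta/4$ is thus at most
\[
A\,(L+1)^{|G|^2}2^{-L(R+3\delta/4)}\leq2(L+1)^{|G|^2}2^{-L\delta/2}.
\]
Fix $L$ so that a cell is decoded wrongly with probability at most $\zeta/2$.

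\emph{Step 4: the list.}
From $w$ and $\eta$, compute the tables of the following functions on
$(\Z_m\times\Sigma)^L$. For each element of $G^2$, take the fraction of rows
$i$ in which $(\chi_i(\omega_u),\eta_{\pi_i})$ equals that element. Take also
the indicator that the cell is decoded wrongly. Let $\List(w,\eta)$ be the
union of their lists from Lemma~\ref{lem:sampler}. For an unlisted key, each
average over cells is within $\xi$ of its ideal value. The first family of
functions gives (a). Under the hypothesis of (b), the last function shows that
at most a $\zeta$ fraction of cells are wrong, and the outer decoder returns
$w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
In each regime we choose $P,R,\delta,t$ and apply Lemma~\ref{lem:coding}. We
take the least usable $m$ with $Rd'\geq n$ and pad the messages. Then
$d'=(1+o(1))n/R$.

\emph{Dense regime.}
Take $C'<R<C^-$. Choose $P_0$ with $P_0(\beta)<1$ such that $I(P_0,Q)>R$
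whenever $P_0*Q\in\K$. By compactness there is $\delta_0>0$ such that
$I(P,Q)\geq R+\delta_0$ whenever $P$ is within $\delta_0$ of $P_0$ and $P*Q$ is
within $\delta_0$ of $\K$. Choose such a rational $P$ with $P(\beta)<1$. Take
$\delta\leq\delta_0$ so small that every law on the support of $P$ within
$\delta$ of $P$ has $\beta$-mean at most one. Put $t=1$, so that
$k=d=d'\leq n/C'$ for large $n$.

For an unlisted key, (a) gives (i). It also places the type of
$\Enc_j(w)+\eta$ within $\delta$ of $P*Q$. If that vector lies in $K$, then
$P*Q$ is within $\delta$ of $\K$, and (b) gives (ii).

\emph{Sparse regime.}
For a law $p$ on $G\setminus\{0\}$, put
\[
\Lambda(p,Q)=\sum_{a\neq0}p(a)\,\frac{D(Q_a\|Q)}{\beta(a)}.
\]
This is linear in $p$ and convex in $Q$. The set $\K$ contains laws of full
support, since $\kappa$ is finite and $\kappa(0)=0$. On those laws $\Lambda$
is finite and continuous. The minimax theorem~\cite{sion} gives a $p$ with
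$\Lambda(p,Q)\geq C^-$ for all of them. Convexity along a segment towards one
of them extends the inequality to every $Q\in\K$.

For small $\theta>0$, let $P_\theta(a)=\theta p(a)/\beta(a)$ for $a\neq0$, with
the remaining mass at $0$. Then $P_\theta(\beta)=\theta$, and
\[
\frac{I(P_\theta,Q)}{\theta}
=\frac1\theta\sum_aP_\theta(a)D(Q_a\|P_\theta*Q)
\geq\sum_{a\neq0}\frac{p(a)}{\beta(a)}D(Q_a\|P_\theta*Q).
\]
Relative entropy is jointly lower semicontinuous and $\K$ is compact. Hence
\[
\liminf_{\theta\to0}\ \min_{Q\in\K}\ I(P_\theta,Q)/\theta\ \geq\ C^-.
\]
Fix $C'<C''<C^-$. By this bound and continuity, there is a rational $P$ with
$\theta:=P(\beta)>0$ and $\min_{Q\in\K}I(P,Q)>R:=C''\theta$. Choose
$\theta<\theta'<\theta C''/C'$. Take $\delta$ so small that
$I(P,Q)\geq R+\delta$ for all $Q$ within $\delta$ of $\K$, and that all laws
within $\delta$ of $P$ have $\beta$-mean at most $\theta'$.

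Let $t$ be least with $\lfloor(td')^\alpha\rfloor\geq\theta'd'$. Then
$t\to\infty$, $t\leq\poly(m)$, and $k=(1+o(1))\theta'd'\leq n/C'$. For an
unlisted key, (a) gives (i). If $\Enc_j(w)+\eta\in K$, then $Q$ is within
$2/t\leq\delta$ of $\K$, because the codeword occupies a $1/t$ fraction of the
coordinates. So (b) gives (ii).
\end{proof}

\section{The Trilemma as a Sharp Threshold}
\label{sec:trilemma}

The lower bound reduces satisfiability to certification. Smoothing gives a
reduction in the other direction.

\begin{theorem}[Achievability]
\label{thm:upper}
Suppose $C^+<\infty$. For either kind of verifier, every $e>\sigma C^+$ is
fully sufficient. In the query model, for every $C'>C^+$ and large $d$, there
are a one-query system and a $2^{-d}$-sound verifier that makes at most
$2^{C'k}$ queries and accepts whenever $f=b$ on $x+K$.
\end{theorem}

\begin{proof}
\emph{Step 1: two noise laws.}
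Fix $C''>C^+$. We choose a law $Q$ and a dyadic law $M$ of full support such
that, uniformly over $v\in B$ and with $\eta\sim Q^d$,
\begin{equation}
\label{eq:noise}
\Pr[v+\eta\in K]=1-o(1),\qquad\sum_iD(Q_{v_i}\|M)\leq C''k.
\end{equation}

In the dense regime, take an admissible $Q$ with
$\max_{P(\beta)\leq1}I(P,Q)<C''$. The means $(P*Q)(\kappa)$ are bounded away
from one by compactness, so Chebyshev's inequality gives the first condition.
We have $I(P,Q)=\inf_M\sum_aP(a)D(Q_a\|M)$ over laws $M$ of full support. By
the minimax theorem, one $M$ makes this sum less than $C''$ for all $P$ with
$P(\beta)\leq1$. It can be made dyadic by continuity. Taking $P$ to be the
type of $v$ gives the second condition.

In the sparse regime, take $Q\in\K$ with $D(Q_a\|Q)<C''\beta(a)$ for all
$a\neq0$. Finiteness of these divergences forces full support. After moving a
little mass to $0$ and rounding, we may assume that $Q$ is dyadic and
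$Q(\kappa)<1$. Put $M=Q$. Each $v\in B$ has $O(k)=o(d)$ nonzero entries, and
both conditions follow.

\emph{Step 2: change of measure.}
The variable $\log\big(Q^d(\eta)/M^d(v+\eta)\big)$ is a sum of $O(k)$
independent bounded terms, since in the sparse regime the terms with $v_i=0$
vanish. Its mean is at most $C''k$ by~\eqref{eq:noise}. So it is at most
$C''k+k^{2/3}$ with probability $1-o(1)$.

Let $f$ be the reference, with refusals replaced by $0$. For any triple
$(c,x,b)$ put $W=\{z\in K:f(c,x+z)\neq b\}$. For every $v\in B$,
\begin{equation}
\label{eq:change}
\Pr[f(c,x+v+\eta)\neq b]\leq o(1)+2^{C''k+k^{2/3}}M^d(W).
\end{equation}
Let $n=\lceil C''k+k^{2/3}\rceil+4$, and call the triple \emph{light} if
$M^d(W)\leq2^{1-n}$. For a light triple and large $d$, the right side
of~\eqref{eq:change} is at most $1/4$. On the support of the task, $W$ is
empty.

In the query model, let $g^f(y)=f(y+\eta)$. The verifier draws $d2^n$ points
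from $M^d$ and accepts if none lies in $W$. Light pairs are valid, and any
other pair is accepted with probability at most $\exp(-2d)$. Taking $C''<C'$
proves the second assertion.

\emph{Step 3: a deterministic system.}
By Hoeffding's inequality and a union bound over all $(c,y)$, there are
polynomially many fixed noise vectors over which the average of $f(c,y+\eta)$
is always within $1/10$ of its expectation. Let $g(c,y)$ be their majority
vote. Then $g$ has polynomial size and never refuses, and every light triple
is valid for it.

\emph{Step 4: a perfectly sound verifier.}
The law $M^d$ can be sampled from $O(d)$ uniform bits. Let those bits be a
random affine function over $\F_2$ of $w\in\{0,1\}^n$. This gives $2^n$
pairwise independent points $z(w)$ of law $M^d$. If a triple is not light, the
expected number of these points in $W$ exceeds two. By Chebyshev's inequality,
at least one lies in $W$ with probability at least $1/2$. By a union bound
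over triples, we can fix polynomially many affine functions so that every
triple that is not light is caught by one of them.

The verifier accepts if, for each fixed function, the circuit
$w\mapsto\mathbf1[z(w)\in W]$ is unsatisfiable. It accepts only light triples,
and it accepts the whole support of the task. Each circuit has $n$ inputs and
size $\poly(n)$. So for every $\sigma'>\sigma$ the cost is at most
$\poly(d)\,2^{\sigma'n}$. Choose $\sigma'$ and $C''$ with $\sigma'C''<e$.
\end{proof}

\begin{corollary}[Exact Frontier]
\label{cor:frontier}
Suppose Assumption~\ref{asm:io} holds and $C^-=C^+=C$, as is always the case in
the sparse regime. Fix either kind of verifier and $\varepsilon\in[0,1)$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $e>\sigma C$, then for large $d$ every task with a polynomial-size
reference has a polynomial-size system that is certified at cost $2^{ek}$ with
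soundness error $0$ and accuracy $1$.
\item If $e<\sigma C$, there is a polynomial $s$ such that, for every
polynomial $s'$ and infinitely many $d$, some task with a reference of size
at most $s(d)$ has the following property. No system of size $s'(d)$ with an
$\varepsilon$-sound verifier of cost $2^{ek}$ reaches certified accuracy
$(1+\varepsilon)/2+1/s'(d)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm:upper}. Part (ii) is the contrapositive of
Theorem~\ref{thm:semantic}.
\end{proof}

\section{What Remains Possible}
\label{sec:possible}

\paragraph{Relaxing S or C.}
A fixed soundness error does not move the threshold. Neither does settling for
certified accuracy just above the guessing level, nor allowing refusal on
perturbed inputs.

\paragraph{Relaxing T, or shrinking the region.}
The remaining trade is between cost and coverage, and it is described by the
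capacity. Table~\ref{tab:frontier} evaluates it. For tokens, $G=\Z_q$ and
$0<\rho<r<1-1/q$ are rational. We write $\bar q=q/(q-1)$, and $h_q(x)$ for the
entropy of the law that has mass $1-x$ at zero and is uniform elsewhere. For
boxes, $0\in G_0\subseteq G_1\subseteq G$ and
$G_2=\{a:a+G_0\subseteq G_1\}$. For Euclidean balls, $G=\Z_q$, $|a|$ is the
cyclic distance from zero, and $0<\gamma<1$.

\begin{table}[h]
\centering\small
\caption{The Pareto frontier. Certification has the same exponent as
satisfiability on $Ck$ variables.}
\label{tab:frontier}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Threat model}&\textbf{Promised region}&\textbf{Certified region}&
\textbf{Variables}\\
\midrule
Tokens, dense&$rd$ substitutions&$\rho d$ substitutions&
$\big[h_q(r)-h_q\big(\frac{r-\rho}{1-\bar q\rho}\big)\big]\,d$\\[4pt]
Tokens, sparse&$rd$ substitutions&$k=\lfloor d^\alpha\rfloor$ substitutions&
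$k\,(1-\bar qr)\log\frac{(1-r)(q-1)}{r}$\\[4pt]
Boxes&$G_1^d$&$G_0^d$&
$d\,\min_{Q\text{ on }G_2}\max_{P\text{ on }G_0}I(P,Q)$\\[4pt]
Euclidean&radius $r\sqrt d$&radius $\gamma r\sqrt d$&
$\frac d2\log\frac1{1-\gamma^2}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}[The Pareto Frontier]
\label{prop:values}
In the first three rows of Table~\ref{tab:frontier}, $C^-=C^+$ and the stated
value is $Ck$. In the last row, $C^-$ and $C^+$ both tend to
$\frac12\log\frac1{1-\gamma^2}$ as $r\to\infty$ and $q/r\to\infty$.
\end{proposition}

\begin{proof}
\emph{Tokens, dense.}
Here $\beta=\mathbf1[a\neq0]/\rho$ and $\kappa=\mathbf1[a\neq0]/r$. The
\emph{weight} of a law is its mass away from zero, and the law is
\emph{symmetric} if that mass is uniform. If $P,Q$ have weights $\rho',\tau'$
and one is symmetric, then $P*Q$ has weight $\rho'+\tau'-\bar q\rho'\tau'$. Put
$\tau(\rho')=(r-\rho')/(1-\bar q\rho')$. A symmetric $Q$ of weight
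$\tau'<\tau(\rho)$ is admissible and gives $I(P,Q)\leq h_q(r)-h_q(\tau')$
whenever $P(\beta)\leq1$. This bounds $C^+$.

For $C^-$, take $P$ symmetric of weight $\rho'<\rho$. Feasible laws $Q$ have
weight at most $\tau(\rho')$. Since $P*Q$ is a fixed mixture of $Q$ and the
uniform law, $I(P,Q)$ is unchanged by permuting the entries of $Q$. It is also
convex, nonnegative, and zero at the uniform law. Its minimum is therefore
attained at the symmetric law of weight $\tau(\rho')$, and equals
$h_q(r)-h_q(\tau(\rho'))$. Let $\rho'\uparrow\rho$.

\emph{Tokens, sparse.}
Now $\beta=\mathbf1[a\neq0]$. The average of $D(Q_a\|Q)$ over $a\neq0$ is
$\big(-qH(Q)-\sum_a\log Q(a)\big)/(q-1)$. This too is convex, permutation
invariant, nonnegative and zero at the uniform law. So it is minimised on $\K$
by the symmetric law of weight $r$. For that law all $q-1$ divergences equal
$(1-\bar qr)\log\frac{(1-r)(q-1)}r$.

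\emph{Boxes.}
The admissible laws are those on $G_2$. If $P$ has support exactly $G_0$, these
are also the laws with $P*Q\in\K$. Such $P$ are dense among laws on $G_0$, so
continuity and the minimax theorem give $C^-\geq C^+$.

\emph{Euclidean.}
Here $\beta=|a|^2/(\gamma r)^2$ and $\kappa=|a|^2/r^2$. Represent $\Z_q$ by the
integers in $(-q/2,q/2]$. For $s$ a fixed multiple of $r$, let $X_s$ be a
rounded centred Gaussian of standard deviation $s$, conditioned on
$|X_s|\leq q/8$. Its variance is $(1+o(1))s^2$ and its entropy is
$\frac12\log(2\pi\mathrm e s^2)+o(1)$. Adding a uniform variable on
$[-\frac12,\frac12]$ and using the Gaussian entropy bound gives, for
integer-valued $X$ and any constant $\mu$,
\begin{equation}
\label{eq:entropy}
H(X\mid Y)\leq\tfrac12\log\Big(2\pi\mathrm e\big(\E(X-\mu Y)^2+\tfrac1{12}\big)\Big).
\end{equation}
For $C^+$, take noise $N=X_s$ with $s/r<\sqrt{1-\gamma^2}$. If
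$\E X^2\leq\gamma^2r^2$, then $\E(X+N)^2<r^2$ in the limit considered, so the
noise is admissible. By~\eqref{eq:entropy} without conditioning,
$I(P,Q)\leq\log(r/s)+o(1)$.

For $C^-$, take $X=X_s$ with $s=\gamma'r$ and $\gamma'<\gamma$. Let $N$ be any
feasible noise, and let $Y$ represent $X+N$ modulo $q$, so $\E Y^2\leq r^2$.
We have $Y=X+N$ unless $|N|\geq3q/8$. That event forces $|Y|\geq q/4$, so it
has probability at most $16r^2/q^2$. It is independent of $X$, and therefore
\[
\E[XY]=\E X^2+O(r^3/q)=(1+o(1))s^2.
\]
Hence $\E(X-\gamma'^2Y)^2\leq s^2(1-\gamma'^2)+o(r^2)$.
By~\eqref{eq:entropy}, $I(X;Y)\geq\frac12\log\frac1{1-\gamma'^2}-o(1)$,
uniformly in $N$. Finally let $\gamma'\uparrow\gamma$ here, and
$s/r\uparrow\sqrt{1-\gamma^2}$ in the upper bound.
\end{proof}

\section{Implications for Alignment Practice}
\label{sec:implications}

\paragraph{Design for verification helps by a known amount.}
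Enumerating $k=d^\alpha$ token substitutions takes $2^{\Theta(k\log d)}$
evaluations. Redesign brings this down to $2^{(C+o(1))k}$. No polynomial-size
architecture lowers the exponent further on all tasks.

\paragraph{Access to the weights is worth the factor $\sigma$.}
The exponent is $C$ for queries and $\sigma C$ for weights. Suppose
$C>0$ and a general method, based on interpretability or on anything else,
certified every task with an exponent below $C$. Under
Assumption~\ref{asm:io}, it would give an exponential improvement on exhaustive
search for circuit satisfiability. Conversely, any such improvement speeds up
certification.

\paragraph{Unused safety margin makes certificates cheap.}
In the Euclidean case the number of variables is about $d\gamma^2/(2\ln2)$ for
small $\gamma$. Doubling the true radius while keeping the certified radius
fixed therefore replaces the cost by roughly its fourth root.

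\paragraph{What the results do not say.}
The bounds are asymptotic and concern the worst task. The hard tasks are
cryptographic, and natural tasks may be much easier.
Theorem~\ref{thm:semantic} uses an unperturbed context of polynomial length,
which is not counted in $d$, while Theorem~\ref{thm:statistical} needs no
context. The deployed system must have polynomial size. Our proof-checking
verifiers make their random choices before seeing the proof, so interactive
protocols lie outside the model.

\section{Conclusion}
\label{sec:conclusion}

We asked what it costs to pass from a safe system to a provably safe one. For
bounded guarantees, the answer is the cost of a satisfiability problem with one
variable for each bit that an attacker can send through the defender's noise.
The statistical and semantic barriers multiply, and the Pareto frontier is a
single threshold between guessing and perfect certification.

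Two questions remain open. In the dense regime we have not determined the
exponent for threat models with $C^-<C^+$. We also do not know whether the
exact exponent $\sigma C$ can be established without obfuscation.

\end{document}
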